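\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\tmax}{\theta_{\max}}
\newcommand{\regt}{\mathit{Reg}^{\mathtt{top}}}
\newcommand{\regu}{\mathit{Reg}^{\mathtt{wtd}}}
\DeclareMathOperator*{\argmax}{argmax}
\allowdisplaybreaks

\title{Pay Only for No-Choice: Minimax-Optimal Assortment Optimization with Arbitrary Plackett--Luce Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online assortment optimization over $K$ items and $T$ rounds under Plackett--Luce choices, also known as the MNL bandit. Saha and Gaillard proved the asymptotic regret bound $O(\sqrt{\min\{\tmax,K\}KT}\log T)$, where $\tmax$ bounds the item scores relative to the No-Choice option. We give an efficient algorithm whose expected regret is at most $C\sqrt{KT}$ for every horizon, capacity and score vector, with $C$ a universal constant. The bound has no logarithm, no lower-order term and no dependence on $\tmax$. It matches the lower bound of Chen and Wang and closes the logarithmic gap they left open, which was present even for $\tmax=1$. For learning the top $m$ items, we improve $O(\tmax^{3/2}\sqrt{KT\log T})$ to $O(\tmax\sqrt{KT})$ for all $m\ge2$, with or without a No-Choice option. We show that this rate is optimal for $2\le m\le K/4$, and that the exponent $3/2$ is necessary for $m=1$.
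\end{abstract}

\section{Introduction}

A shop or a recommender system rarely learns how much a user values an item. It sees which of the displayed items the user picks, if any. Learning from such relative feedback began with pairs of items, in dueling bandits, and extends to larger sets in assortment optimization. There the displayed set determines both the revenue and the information obtained.

\medskip\noindent\textbf{Problem (Informal): Active Optimal Assortment (AOA).}
There are $K$ items with unknown scores $\theta_1,\dots,\theta_K$ and a No-Choice (NC) option with score $\theta_0=1$. In each round the learner displays at most $m$ items. The user picks one of them, or NC, with probability proportional to its score. This is the Plackett--Luce (PL), or multinomial logit (MNL), model. We write $\tmax\ge1$ for an upper bound on the scores, and study the two objectives of Saha and Gaillard \cite{SG24}.

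\smallskip\noindent\textbf{(Objective 1.) Top-$m$:} display sets of large total score.

\smallskip\noindent\textbf{(Objective 2.) Wtd-Top-$m$:} given prices $r_i\in[0,1]$, display sets of large expected revenue.

\medskip\noindent\textbf{Related Works and Limitations.}

\smallskip\textbullet\ \emph{A strong NC option.} For $\tmax=1$, Agrawal et al.\ \cite{AAGZ} bound the revenue regret by $O(\sqrt{KT\log(KT)}+K\log^2(KT))$. Chen and Wang \cite{CW} prove an $\Omega(\sqrt{KT})$ lower bound for $m\le K/4$ and pose the remaining logarithmic gap as an open question. Without a capacity constraint the problem is easier, and the rate is $\sqrt T$ \cite{CWZ}. With one, all upper bounds known to us carry logarithms, including the recent round-based bound of Chen, Dai, Lyu and Zhou \cite{CDLZ}.

\smallskip\textbullet\ \emph{A weak NC option.} The guarantees of \cite{AAGZ} deteriorate polynomially in $\tmax$. The closest work to ours is \cite{SG24}, which estimates scores by breaking each choice into pairwise comparisons. With adaptive pivots it obtains $O(\sqrt{\min\{\tmax,K\}KT}\log T)$ as $T\to\infty$ \cite[Thm.~7]{SG24}. The proof also has an additive term of order $K^2m^2\tmax^2\log T$, so the bound is not uniform in the scores at any fixed horizon. Results for $d$-dimensional linear MNL models apply with $d=K$, and have leading terms $\tilde O(d\sqrt T)$ \cite{LO} or $\tilde O(\sqrt{dT})$ \cite{HBZ,ZHSBZ}. They assume a bound on the parameter norm and have logarithmic factors.

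\smallskip\textbullet\ \emph{The Top-$m$ objective.} Here \cite[Thm.~4]{SG24} gives $O(\tmax^{3/2}\sqrt{KT\log T})$, and its authors ask whether a rate linear in $\tmax$ is possible without an NC option. Instance-dependent bounds for related objectives appear in \cite{SGo}. If the scores are chosen adversarially, winner feedback alone can force linear regret \cite{CP}.

\smallskip
Two questions remain.
\begin{center}
\emph{(1) Is $O(\sqrt{KT})$ revenue regret achievable uniformly over all scores?}

\emph{(2) What is the right dependence on $\tmax$ for the Top-$m$ objective?}
\end{center}

\noindent\textbf{Our Contributions.}
\begin{enumerate}
\item \textbf{The minimax rate for revenue.} Algorithm~\ref{alg:main} has regret $O(\sqrt{KT})$ with a universal constant (Theorem~\ref{thm:main}). It needs neither $T$ nor $\tmax$, and it works for any family of assortments that is closed under taking subsets.
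\item \textbf{An analysis that is free of the scale of the scores.} We charge the cost of optimism to the rounds in which NC wins, and the charge is at most one per such round. When NC is rare the estimates are poor, but there are also few rounds to pay for. A pathwise potential bound (Lemma~\ref{lem:potential}) handles items with very small scores.
\item \textbf{The minimax rate for Top-$m$.} For $m\ge2$ we obtain $O(\tmax\sqrt{KT})$, even with no NC option (Theorem~\ref{thm:top}). This answers the question of \cite{SG24}. Theorem~\ref{thm:lower} gives the matching lower bound and shows that $m=1$ is harder.
\end{enumerate}

\begin{center}\small
\begin{tabular}{llll}
\toprule
Objective & Earlier upper bound & This paper & Lower bound ($m\le K/4$)\\
\midrule
Revenue, $\tmax=1$ & $\sqrt{KT\log(KT)}$ \cite{AAGZ} & $\sqrt{KT}$ & $\sqrt{KT}$ \cite{CW}\\
Revenue, any $\tmax$ & $\sqrt{\min\{\tmax,K\}KT}\log T$ \cite{SG24} & $\sqrt{KT}$ & $\sqrt{KT}$ \cite{CW}\\
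Top-$m$, $m\ge2$ & $\tmax^{3/2}\sqrt{KT\log T}$ \cite{SG24} & $\tmax\sqrt{KT}$ & $\tmax\sqrt{KT}$ (Thm.~\ref{thm:lower})\\
\bottomrule
\end{tabular}

\smallskip Rates for $T\ge K$. Lower-order terms of the earlier bounds are omitted.
\end{center}

\section{Problem Setup}

\textbf{Notation.} Let $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$, $\log_+x=(\log x)_+$ and $\Theta_S=\sum_{i\in S}\theta_i$. Logarithms are natural, and $\|X\|_4=(\E X^4)^{1/4}$.

\subsection{Formulation}
In round $t$ the learner plays a set $S_t$ from a known family $\cS$ of subsets of $[K]$. The family is closed under taking subsets. The main example, and the only one used for Top-$m$, is $\cS=\{S:|S|\le m\}$. We take $\theta_0=1$, except in Section~\ref{sec:top}.

\subsection{Feedback model}
Given the past and $S_t$, the learner observes a winner $i_t$ with law
\[
\P(i_t=i\mid S_t)=\frac{\theta_i}{\theta_0+\Theta_{S_t}},\qquad i\in S_t\cup\{0\}.
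\]

\subsection{Performance Objectives}
\textbf{Objective 1. Top-$m$ Regret.} With $S^*$ a set of $m$ items of largest total score,
\[
\regt_T=\frac1m\,\E\sum_{t=1}^T(\Theta_{S^*}-\Theta_{S_t}).
\]
\textbf{Objective 2. Wtd-Top-$m$ Regret.} The prices $r\in[0,1]^K$ are known. Define
\[
\cR(S,\theta)=\frac{\sum_{i\in S}r_i\theta_i}{1+\Theta_S},\qquad
\regu_T=\E\sum_{t=1}^T\big(R^*-\cR(S_t,\theta)\big),
\]
where $R^*=\max_{S\in\cS}\cR(S,\theta)$. For this objective $S^*$ denotes a set attaining $R^*$.

\begin{rem}
The proofs assume $\theta_i>0$ for all $i\in[K]$. For $\theta_0>0$ and a fixed algorithm and horizon, both regrets are continuous in $\theta\in[0,\infty)^K$. The upper bounds therefore extend to zero scores.
\end{rem}

\section{AOA with PL: A Minimax-Optimal Algorithm for the $\regu$ Objective}

We keep the rank-breaking loop of \cite[Alg.~1]{SG24} and change its index and its analysis. In particular, NC is our only pivot.

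\subsection{Algorithm Design}

\textbf{Pairwise Counts.} For each item we store its wins and losses against NC:
\[
a_{i,t}=\sum_{s<t}\ind\{i_s=i\},\qquad b_{i,t}=\sum_{s<t}\ind\{i_s=0,\ i\in S_s\}.
\]
\textbf{Optimistic Scores.} The natural estimate of $\theta_i$ is $a_{i,t}/b_{i,t}$. We correct its numerator and denominator separately, each by a relative width that depends on its own count. The width is that of MOSS \cite{AB}, in its anytime form \cite{DP}:
\[
\phi_t(n)=\sqrt{\frac2n\log_+\frac{t}{Kn}}\quad(n\ge1),\qquad \phi_t(0)=+\infty.
\]
The index of item $i$ is $u_{i,t}=\min\{t,\,U_t(a_{i,t},b_{i,t})\}$, where
\begin{equation}\label{eq:index}
U_t(a,b)=\begin{cases}\dfrac{a+1}{b}\left(\dfrac{1+\phi_t(a+1)}{1-\phi_t(b)}\right)^2&\text{if }\phi_t(b)\le\frac12,\\[2mm]+\infty&\text{otherwise.}\end{cases}
\end{equation}
Note that $U_t(a,b)$ is nondecreasing in $t$, and that $u_{i,t}\ge1/(b_{i,t}+1)$.

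\smallskip\noindent\textbf{Assortment Selection.} We play the best set for the scores $u_t$. This is one static assortment problem per round, which takes polynomial time under a capacity constraint \cite{RSS}.

\begin{algorithm}[h]
\caption{Rank-breaking with a minimax index}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{input:} prices $r$ and family $\cS$. All counts start at zero.
\FOR{$t=1,2,\dots$}
\STATE Compute $u_{i,t}=\min\{t,U_t(a_{i,t},b_{i,t})\}$ for all $i\in[K]$.
\STATE Play $S_t\in\argmax_{S\in\cS}\cR(S,u_t)$ and observe $i_t$.
\STATE If $i_t\neq0$, increment $a_{i_t}$. Otherwise increment $b_i$ for all $i\in S_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Analysis: Concentration Lemmas}

Both lemmas below hold uniformly in the score $\theta_i$. The proofs of all lemmas are in Appendix~\ref{app:proofs}. The first bounds the relative amount by which the index falls short.

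\begin{lemma}\label{lem:under}
Let $\delta_{i,t}=\big(1-U_t(a_{i,t},b_{i,t})/\theta_i\big)_+$. Then $\E\,\delta_{i,t}\le66\sqrt{K/t}$ for all $i$ and $t$.
\end{lemma}

The second bounds its excess. The successive comparisons of item $i$ with NC form an i.i.d.\ sequence in which $i$ wins with probability $p_i=\theta_i/(1+\theta_i)$; see Appendix~\ref{app:prelim}. Let $M_{i,b}$ be the number of wins in this sequence before the $(b+1)$-st loss. For a horizon $T\ge K$, put
\begin{equation}\label{eq:NL}
N=T/K,\qquad L=1+\log N,\qquad \eps=65/\sqrt N.
\end{equation}

\begin{lemma}\label{lem:over}
Let $T\ge K$ and $i\in[K]$.
\begin{enumerate}
\item[(i)] For all integers $a\ge0$ and $b\ge8L$, we have $U_T(a,b)\le\dfrac{9a+18L}{b+1}$.
\item[(ii)] $\displaystyle p_i\sum_{b\ge\max\{8L,\,1/p_i\}}\E\Big(\frac{U_T(M_{i,b},b)}{\theta_i}-1-\eps\Big)_+\le325\sqrt N$.
\end{enumerate}
\end{lemma}

\subsection{Analysis: Wtd-Top-$m$ Objective}

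We start from the standard threshold description of optimal assortments (see \cite{RSS}).

\begin{lemma}\label{lem:margin}
Let $v\in(0,\infty)^K$, and let $\hat S$ attain $\rho=\max_{S\in\cS}\cR(S,v)$. Then:
\begin{enumerate}
\item[(i)] $\sum_{i\in S}v_i(r_i-\rho)_+\le\rho\le1$ for every $S\in\cS$;
\item[(ii)] $r_i\ge\rho$ for all $i\in\hat S$, and $\sum_{i\in\hat S}v_i(r_i-\rho)=\rho$;
\item[(iii)] $\rho-\cR(\hat S,\theta)=(1+\Theta_{\hat S})^{-1}\sum_{i\in\hat S}(r_i-\rho)(v_i-\theta_i)$.
\end{enumerate}
\end{lemma}

Let $R_t=\cR(S_t,u_t)$ be the optimistic revenue, and call $g_{i,t}=r_i-R_t$ the \emph{margin} of item $i$. By part (ii),
\begin{equation}\label{eq:budget}
0\le g_{i,t}\le1\quad\text{for }i\in S_t,\qquad\qquad\sum_{i\in S_t}g_{i,t}u_{i,t}\le1.
\end{equation}
So an item with a large index has a small margin, and by part (iii) its estimation error is multiplied by that margin. This is what removes $\tmax$.

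Small scores cause a different problem. An item that never wins has an index of order at least $1/b_{i,t}$, and summing these indices item by item costs $K\log T$. That is too much when $T/K$ is small. The next lemma uses the margins to replace $\log T$ with $\log(T/K)$. Let $\cT=\{t\le T:i_t=0\}$ be the set of NC rounds.

\begin{lemma}\label{lem:potential}
On every sample path of Algorithm~\ref{alg:main},
\[
\sum_{t\in\cT}\sum_{i\in S_t}\frac{g_{i,t}}{b_{i,t}+1}\le K\Big(2+\log\Big(1+\frac TK\Big)\Big).
\]
\end{lemma}

\begin{theorem}[Main result]\label{thm:main}
For all $K,T\ge1$, every family $\cS$ closed under taking subsets, all $\theta\in[0,\infty)^K$ and all $r\in[0,1]^K$, Algorithm~\ref{alg:main} satisfies
\[
\regu_T\le1200\sqrt{KT}.
\]
\end{theorem}

\begin{rem}
Chen and Wang \cite[Thm.~1]{CW} show that, for capacity $m\le K/4$, every algorithm has worst-case regret at least $10^{-3}\min\{\sqrt{KT},T\}$. For $m\le K/4$ and $T\ge K$, the minimax regret is therefore $\Theta(\sqrt{KT})$. Their instances have scores at most $3/(2m)$, so unbounded scores cost at most a constant factor. We have not optimized that constant.
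\end{rem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The regret is at most $T$, so we may assume $T\ge K$. Write
\[
\regu_T=\sum_{t=1}^T\E[R^*-R_t]+\sum_{t=1}^T\E[R_t-\cR(S_t,\theta)].
\]

\textbf{Step 1: failures of optimism.} For $i\in S^*$ let $w_i=\theta_i(r_i-R^*)$. By Lemma~\ref{lem:margin}(ii), these deterministic weights are nonnegative and sum to $R^*\le1$. We claim that
\begin{equation}\label{eq:opt}
R^*-R_t\le\frac1{1+t}+\sum_{i\in S^*}w_i\delta_{i,t}.
\end{equation}
Suppose $R_t<R^*$, since otherwise the claim is trivial. If $u_{i,t}=t$ for some $i\in S^*$, the feasible set $\{i\}$ gives $R_t\ge r_it/(1+t)\ge R^*-1/(1+t)$. If not, then $u_{i,t}\ge\theta_i(1-\delta_{i,t})$ for all $i\in S^*$, and Lemma~\ref{lem:margin}(i) gives
\[
R_t\ge\sum_{i\in S^*}u_{i,t}(r_i-R_t)_+\ge\sum_{i\in S^*}u_{i,t}(r_i-R^*)\ge R^*-\sum_{i\in S^*}w_i\delta_{i,t}.
\]
This proves \eqref{eq:opt}. By Lemma~\ref{lem:under},
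\begin{equation}\label{eq:step1}
\sum_{t=1}^T\E[R^*-R_t]\le\log(1+T)+132\sqrt{KT}\le133\sqrt{KT}.
\end{equation}

\textbf{Step 2: charging the NC rounds.} The factor $(1+\Theta_{S_t})^{-1}$ in Lemma~\ref{lem:margin}(iii) is the conditional probability that $i_t=0$. Hence
\begin{equation}\label{eq:charge}
\sum_{t=1}^T\E[R_t-\cR(S_t,\theta)]=\E\sum_{t\in\cT}\sum_{i\in S_t}g_{i,t}(u_{i,t}-\theta_i).
\end{equation}
Consider one term on the right and let $b=b_{i,t}$. Round $t$ is the $(b+1)$-st loss of item $i$. So each pair $(i,b)$ occurs at most once, $a_{i,t}=M_{i,b}$, and $u_{i,t}\le U_T(M_{i,b},b)$. With the notation \eqref{eq:NL}, we split the terms into three ranges.

\emph{Range I: $b<8L$.} Each term is at most $1$ by \eqref{eq:budget}. The total is at most $K(8L+1)\le9KL$.

\emph{Range II: $8L\le b<1/p_i$.} By Lemma~\ref{lem:over}(i), the term is at most
\[
\frac{9M_{i,b}}{b+1}+18L\,\frac{g_{i,t}}{b_{i,t}+1}.
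\]
This range contains fewer than $1/p_i$ values of $b$, and it is empty unless $\theta_i<1/7$. Since $\E M_{i,b}=(b+1)\theta_i$, the first part contributes at most $9\theta_i/p_i=9(1+\theta_i)\le11$ per item in expectation. By Lemma~\ref{lem:potential} and $2+\log(1+N)\le3L$, the second part contributes at most $54KL^2$ in total.

\emph{Range III: $b\ge\max\{8L,1/p_i\}$.} We claim that
\[
g_{i,t}(u_{i,t}-\theta_i)\le\eps\,g_{i,t}u_{i,t}+2p_i\Big(\frac{U_T(M_{i,b},b)}{\theta_i}-1-\eps\Big)_+.
\]
This is clear if $u_{i,t}\le\theta_i$. Otherwise \eqref{eq:budget} gives $g_{i,t}\theta_i\le g_{i,t}u_{i,t}\le1$, and so $g_{i,t}\theta_i\le\min\{1,\theta_i\}\le2p_i$. The claim follows because the left side equals $\eps g_{i,t}\theta_i+g_{i,t}\theta_i(u_{i,t}/\theta_i-1-\eps)$. By \eqref{eq:budget} and Lemma~\ref{lem:over}(ii), this range contributes at most $\eps T+650K\sqrt N=715\sqrt{KT}$ in expectation.

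\textbf{Step 3: summing up.} For $N\ge1$ we have $L^2\le4\sqrt N$. So Ranges I and II together contribute at most $74KL^2\le296\sqrt{KT}$. With \eqref{eq:step1} and \eqref{eq:charge}, this gives $\regu_T\le(133+296+715)\sqrt{KT}\le1200\sqrt{KT}$.
\end{proof}

\section{Generalization: Optimal Dependence on $\tmax$ for the Top-$m$ Objective}\label{sec:top}

In this section $\theta_0\ge0$ is arbitrary and need not be known. The case $\theta_0=0$ is the model without NC, in which played sets must be nonempty. Define
\[
V(S)=\theta_0+\Theta_S,\qquad V^*=V(S^*),\qquad d(S)=\frac{V^*}{V(S)}-1.
\]

\subsection{Algorithm Design}

Assume $2\le m\le K$. We keep a random part $A$ of the current assortment on display, treat $A\cup\{0\}$ as one NC option, and let Algorithm~\ref{alg:main} fill the other slots. The scores relative to this pivot set can be arbitrarily large, so we rely on the uniformity of Theorem~\ref{thm:main}. Single items are used as pivots in \cite{SG24}, and the Doubler reduction \cite{AKJ} also draws its reference from the previous stage.

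\begin{algorithm}[h]
\caption{Top-$m$ with a random pivot set}\label{alg:top}
\begin{algorithmic}[1]
\STATE Obtain a set $S^0$ of size $m$ from the warm start described below.
\FOR{stages $j=1,2,\dots$}
\STATE Color the elements of $S^{j-1}\cup\{0\}$ red or blue by independent fair coins.
\STATE Play $S^{j-1}$ once. Let $A$ be the set of items of $S^{j-1}$ that have the winner's color.
\STATE For $n_j=\lceil K(4/3)^j\rceil$ rounds, run a fresh copy of Algorithm~\ref{alg:main} on $[K]\setminus A$, with unit prices and capacity $m-|A|$. When it proposes $B$, play $A\cup B$, and report any winner in $A\cup\{0\}$ as NC. (If $|A|=m$, play $A$ in these rounds.)
\STATE Let $S^j$ be the set played in a uniformly random one of these $n_j$ rounds.
\ENDFOR
\end{algorithmic}
\end{algorithm}

With unit prices, Algorithm~\ref{alg:main} always fills its capacity. Hence every $S^j$ has size $m$.

\smallskip\noindent\textbf{Warm Start.} Let $h=\lfloor m/2\rfloor$. Split $[K]$ uniformly at random into $h$ groups whose sizes differ by at most one. Each group runs a knockout tournament with a fixed bracket: at every level the remaining items are paired, and an unpaired item advances directly. Matches get longer at higher levels, as in noisy maximum selection \cite{FRPU}. A match at level $\ell=1,2,\dots$ consists of $\ell^3$ consecutive duels and is decided by majority, with ties broken by a coin.

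The groups run in parallel. Each round displays the current pair of every unfinished group, so at most $m$ items are shown. A duel is won by the first of its two items to be chosen. If NC is chosen $h$ times during the duel before that happens, the duel ends and a fair coin decides it. The set $S^0$ consists of the $h$ champions, padded arbitrarily to size $m$.

\subsection{Analysis: Top-$m$ Objective}

\begin{lemma}\label{lem:warm}
The warm start takes at most $156K$ rounds, and $\E\,d(S^0)\le C_1$ for a universal constant $C_1$.
\end{lemma}

\begin{lemma}\label{lem:stage}
For every $j\ge1$,
\[
\E\big[d(S^j)\mid S^{j-1}\big]\le\frac56\,d(S^{j-1})+2400\sqrt{K/n_j}\,\big(1+d(S^{j-1})\big).
\]
\end{lemma}

\begin{theorem}\label{thm:top}
There is a universal constant $C$ such that, for all $2\le m\le K$, $T\ge1$, $\theta_0\ge0$ and $\theta\in(0,\infty)^K$, Algorithm~\ref{alg:top} satisfies
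\[
\regt_T\le C\,\frac{\theta_0+\Theta_{S^*}}{m}\,\sqrt{KT}.
\]
In particular, $\regt_T\le\frac32C\,\tmax\sqrt{KT}$ whenever $\theta_0,\dots,\theta_K\le\tmax$.
\end{theorem}

\begin{proof}
Playing $S$ costs $(V^*-V(S))/m\le(V^*/m)\min\{1,d(S)\}$. So we may assume $T\ge K$. Let $e_j=\E\,d(S^j)$ and $q=\sqrt{3/4}$, and note that $5/6<q<1$. By Lemma~\ref{lem:stage},
\[
e_j\le\tfrac56e_{j-1}+2400q^j(1+e_{j-1}).
\]
In particular $1+e_j\le(1+2400q^j)(1+e_{j-1})$. With Lemma~\ref{lem:warm}, this gives
\[
1+e_j\le C_2:=(1+C_1)\prod_{k\ge1}(1+2400q^k)<\infty.
\]
Substituting this into the recursion,
\[
e_j\le(5/6)^jC_1+2400C_2\sum_{k=1}^j(5/6)^{j-k}q^k\le C_3q^j
\]
for a universal $C_3$.

By the definition of $S^j$, the sum of $d(S_t)$ over the last $n_j$ rounds of stage $j$ has expectation $n_je_j\le2C_3Kq^{-j}$. Let $J\ge1$ be the least integer with $K(4/3)^J\ge T$. The first $J$ stages cover the horizon, and $q^{-J}\le\sqrt{4T/(3K)}$. Therefore
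\[
\frac m{V^*}\regt_T\le156K+\sum_{j=1}^J\big(1+2C_3Kq^{-j}\big)\le C\sqrt{KT}.\qedhere
\]
\end{proof}

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $1\le m\le K/4$, $\tmax\ge1$ and $\theta_0\in\{0,1\}$, and fix any algorithm.
\begin{enumerate}
\item[(i)] If $T\ge K$, then $\regt_T\ge\frac1{15}\tmax\sqrt{KT}$ for some $\theta\in[\tmax/2,\tmax]^K$.
\item[(ii)] If $m=1$, $\theta_0=1$ and $T\ge K\tmax$, then $\regt_T\ge\frac1{21}\tmax^{3/2}\sqrt{KT}$ for some such $\theta$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}.

\begin{rem}
The exponent $3/2$ in \cite[Thm.~4]{SG24} is thus sharp for $m=1$, where items can be compared only with NC. A second slot lowers it to $1$. The constant in Theorem~\ref{thm:top} is very large, so the theorem identifies the rate and says little about performance at moderate horizons.
\end{rem}

\section{Conclusion}

For $m\le K/4$ and $T\ge K$, the minimax revenue regret under PL choices is $\Theta(\sqrt{KT})$, and one anytime algorithm attains it for all scores. If also $m\ge2$, the minimax Top-$m$ regret is $\Theta(\tmax\sqrt{KT})$, whether or not there is an NC option. Our results concern expected regret, and we have not evaluated the algorithms empirically.

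\smallskip\noindent\textbf{Future Works.} We do not know how the revenue rate passes from $\sqrt{KT}$ to $\sqrt T$ as $m$ approaches $K$. It would also be useful to have a Top-$m$ algorithm with a small constant, and to know whether the margin argument removes the dependence on the parameter norm in contextual models.

\appendix

\section{Preliminaries: Rank Breaking in the PL Model}\label{app:prelim}

We use the standard coupling behind rank breaking \cite{SGo,SG24}. Fix an item $i$. If $i\in S_t$, then given $i_t\in\{i,0\}$ the winner is $i$ with probability $p_i$, whatever else is displayed. We may therefore generate the feedback as follows. Draw an infinite i.i.d.\ Bernoulli$(p_i)$ sequence in advance. In each round with $i\in S_t$, first decide whether the winner lies in $\{i,0\}$. If it does, read the next unused term, where a one means that $i$ wins.

Then $a_{i,t}$ and $b_{i,t}$ count the ones and zeros in a prefix of this sequence. We take expectations of functions of one item's sequence at a time, so no independence across items is needed. The same construction applies to a triple $\{i,j,0\}$ while $i$ and $j$ are both displayed.

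As in \cite{AAGZ}, the numbers of wins between consecutive losses are i.i.d.\ geometric variables on $\{0,1,\dots\}$. They have mean $\theta_i$, variance $v=\theta_i(1+\theta_i)$ and fourth cumulant $v+6v^2$. The variable $M_{i,b}$ is a sum of $n=b+1$ of them, so
\begin{equation}\label{eq:moments}
\E M_{i,b}=n\theta_i,\qquad\E(M_{i,b}-n\theta_i)^4=3n^2v^2+n(v+6v^2).
\end{equation}

\section{Omitted Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:under}}

Write $\theta=\theta_i$, $\phi=\phi_t$ and $\nu=t/K$. Let $(\Gamma_n)$ and $(\Gamma'_n)$ be the arrival times of two independent Poisson processes of rate one. Place ones at the times $\Gamma_n/\theta$ and zeros at the times $\Gamma'_n$. Read in time order, they form an i.i.d.\ Bernoulli$(p_i)$ sequence, which we use in Appendix~\ref{app:prelim}. If a prefix has $a$ ones and $b\ge1$ zeros, the $b$-th zero precedes the $(a+1)$-st one. Hence $\theta\le\Gamma_{a+1}/\Gamma'_b$.

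Define
\[
Z=\sup_{n\ge1}\Big(\big|\sqrt{\Gamma_n/n}-1\big|-\phi(n)\Big)_+,
\]
and define $Z'$ in the same way from $\Gamma'$. If $\phi(b)\le1/2$, then
\[
\sqrt{\frac{\Gamma_{a+1}}{a+1}}\le(1+\phi(a+1))(1+Z),\qquad
\sqrt{\frac{\Gamma'_b}{b}}\ge(1-\phi(b))(1-2Z')_+.
\]
It follows that
\[
\frac{U_t(a,b)}\theta\ge U_t(a,b)\frac{\Gamma'_b}{\Gamma_{a+1}}\ge\Big(\frac{(1-2Z')_+}{1+Z}\Big)^2\ge1-2Z-4Z'.
\]
If $\phi(b)>1/2$, then $U_t(a,b)=\infty$. In both cases $\delta_{i,t}\le2Z+4Z'$, so it suffices to show that $\E Z\le11/\sqrt\nu$.

The averages $\Gamma_n/n$ form a reverse martingale. Fix an integer $k\ge1$ and $z>0$, and apply Doob's maximal inequality to $\exp\big((1-1/z)k\Gamma_n/n\big)$, $n\ge k$. For $z>1$ this gives
\[
\P\Big(\sup_{n\ge k}\Gamma_n/n>z\Big)\le e^{-k(z-1-\log z)},
\]
and for $z<1$ it gives the same bound on $\P(\inf_{n\ge k}\Gamma_n/n<z)$. Since $\log z\le2(\sqrt z-1)$, we have $z-1-\log z\ge(\sqrt z-1)^2$. So $Y_k=\sup_{n\ge k}|\sqrt{\Gamma_n/n}-1|$ satisfies $\P(Y_k>y)\le2e^{-ky^2}$ for $y>0$. By rounding up, this holds for every real $k>0$. For $c\ge0$ we obtain
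\[
\E(Y_k-c)_+\le\int_0^\infty2e^{-k(c+y)^2}dy\le\sqrt{\pi/k}\;e^{-kc^2}.
\]
For $j\ge0$ let $k_j=\nu2^{-j-1}$. If $k_j\le n<2k_j$, then $\phi(n)^2\ge(j\log2)/k_j$. Splitting the supremum in $Z$ into these ranges and the range $n\ge\nu$,
\[
\E Z\le\sqrt{\frac\pi\nu}+\sum_{j\ge0}\sqrt{\frac\pi{k_j}}\,2^{-j}
=\sqrt{\frac\pi\nu}\Big(1+\frac{\sqrt2}{1-2^{-1/2}}\Big)\le\frac{11}{\sqrt\nu}.
\]
This proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:over}}

We drop the subscript $i$ and write $\phi=\phi_T$. If $b\ge8L$, then $b\ge8$ and $\phi(b)^2\le2(\log N)/b\le1/4$. So the first case of \eqref{eq:index} applies.

\emph{Part (i).} We have
\[
U_T(a,b)\le\frac4b\Big(\sqrt{a+1}+\sqrt{2\log N}\Big)^2\le\frac{8a+16L}b\le\frac{9a+18L}{b+1}.
\]

\emph{Part (ii).} Fix $b\ge\max\{8L,1/p\}$ and let $\mu=bp$, so that $1\le\mu\le\min\{b,b\theta\}$. Put
\[
X=M_b+1,\qquad W=\frac X{b\theta}-1,\qquad Q=\frac X{b\theta}\big(2\phi(X)+\phi(X)^2\big).
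\]
Then $U_T(M_b,b)/\theta=(1+W+Q)(1-\phi(b))^{-2}$. For $y\in[0,1/2]$ we have $(1-y)^{-2}\le1+6y\le4$. Hence
\[
\xi_b:=\big(U_T(M_b,b)/\theta-1\big)_+\le4|W|+4Q+6\phi(b).
\]

In \eqref{eq:moments} we have $n\le2b$ and $nv\ge b\theta\ge1$. The fourth central moment is therefore at most $10n^2v^2\le40b^2v^2$, and
\[
\|W\|_4\le\frac{3\sqrt{bv}+1+\theta}{b\theta}=\frac3{\sqrt\mu}+\frac1\mu\le\frac4{\sqrt\mu}.
\]
The inequality $\log_+y\le\sqrt y$ gives $\phi(k)\le\sqrt2N^{1/4}k^{-3/4}$ for all $k\ge1$. In particular $6\phi(b)\le9N^{1/4}\mu^{-3/4}$. Also $X\phi(X)^2\le2\log N\le4N^{1/4}$, so $Q\le7(NX)^{1/4}/(b\theta)$. Since $\E X\le3b\theta$, we get $\|Q\|_4\le10N^{1/4}\mu^{-3/4}$. With $z=\mu/N$, these bounds give
\[
\|\xi_b\|_4\le16\mu^{-1/2}+49N^{1/4}\mu^{-3/4}\le\eps\max\{z^{-1/2},z^{-3/4}\}.
\]

We use $(\xi_b-\eps)_+\le\xi_b$ when $z\le1$, and $(\xi_b-\eps)_+\le\xi_b^4/\eps^3$ when $z>1$. This yields $\E(\xi_b-\eps)_+\le\eps f(z)$, where $f(z)=\min\{z^{-3/4},z^{-2}\}$. The function $f$ is decreasing and $\int_0^\infty f=5$. So the left side of (ii) is at most
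\[
p\,\eps\sum_{b\ge1}f(bp/N)\le5\eps N=325\sqrt N,
\]
as claimed.\qed

\subsection{Proof of Lemma~\ref{lem:margin}}

The inequality $\cR(S,v)\le\rho$ is equivalent to $\sum_{i\in S}v_i(r_i-\rho)\le\rho$, and the equality cases coincide. Applying it to the feasible set $\{i\in S:r_i>\rho\}$ gives (i). For $\hat S$ we get
\[
\sum_{i\in\hat S}v_i(r_i-\rho)=\rho\ge\sum_{i\in\hat S}v_i(r_i-\rho)_+,
\]
so no term on the left is negative. This is (ii). Finally,
\[
(1+\Theta_{\hat S})\big(\rho-\cR(\hat S,\theta)\big)=\rho-\sum_{i\in\hat S}\theta_i(r_i-\rho).
\]
Replacing the first $\rho$ on the right by the sum in (ii) gives (iii).\qed

\subsection{Proof of Lemma~\ref{lem:potential}}

For $i\in S_t$ we have $g_{i,t}=\int_0^1\ind\{R_t\le\rho<r_i\}\,d\rho$. So the sum in the lemma equals $\int_0^1F(\rho)\,d\rho$, where
\[
F(\rho)=\sum_{i:\,r_i>\rho}\ \sum_{t\in\cT:\,i\in S_t}\frac{\ind\{R_t\le\rho\}}{b_{i,t}+1}.
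\]
Fix $\rho$ and let $\tau$ be the first round $t\le T$ with $R_t\le\rho$. If there is none, then $F(\rho)=0$. Let $n_i=b_{i,T+1}$. Only rounds $t\ge\tau$ contribute to the inner sum. It has at most $n_i$ nonzero terms, and their denominators are distinct integers no smaller than $b_{i,\tau}+1$. The inner sum is therefore at most
\[
1+\log\Big(1+\frac{n_i}{b_{i,\tau}+1}\Big)\le1+\log(1+n_iu_{i,\tau})
\le1+\log\frac1{r_i-\rho}+\log\big(1+n_iu_{i,\tau}(r_i-\rho)\big).
\]
Here we used $u_{i,\tau}\ge1/(b_{i,\tau}+1)$ and $0<r_i-\rho\le1$.

Now apply Lemma~\ref{lem:margin}(i), with the single vector $v=u_\tau$, to every set played in an NC round. Since $\rho\ge R_\tau$,
\[
\sum_{i=1}^Kn_iu_{i,\tau}(r_i-\rho)_+=\sum_{t\in\cT}\sum_{i\in S_t}u_{i,\tau}(r_i-\rho)_+\le T.
\]
By concavity of the logarithm,
\[
F(\rho)\le K\log\Big(1+\frac TK\Big)+\sum_{i:\,r_i>\rho}\Big(1+\log\frac1{r_i-\rho}\Big).
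\]
Integrating over $\rho$ and using $\int_0^1(1+\log(1/y))\,dy=2$ completes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:warm}}

\emph{Length.} A group of size $s$ plays at most $s2^{1-\ell}$ matches at level $\ell$. So it plays at most $s\sum_\ell\ell^32^{1-\ell}=52s$ duels. Each round in which an item is chosen ends a duel, so there are at most $52K$ such rounds. A group that finishes last is active in every round. Its size is at most $2K/h$, and each of its duels contains at most $h$ NC rounds. So there are at most $104K$ NC rounds.

\emph{One duel.} Let $\psi_i=\theta_i+\theta_0/(2h)$, and consider a duel between $i$ and $j$ with $\theta_i\ge\theta_j$. Condition on the history at its start. By Appendix~\ref{app:prelim} and Bernoulli's inequality, the duel is decided by the coin with probability
\[
\alpha=\Big(\frac{\theta_0}{\theta_0+\theta_i+\theta_j}\Big)^h\le\frac{\theta_0}{\theta_0+h(\theta_i+\theta_j)}.
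\]
Item $j$ wins the duel with probability $(1-\alpha)\theta_j/(\theta_i+\theta_j)+\alpha/2$. This is nondecreasing in $\alpha$, and substituting the bound on $\alpha$ shows that it is at most $\psi_j/(\psi_i+\psi_j)$.

\emph{One match.} Let $x=\psi_i/\psi_j$. The $n$ duels of a match are i.i.d.\ given its two contestants. If $x>1$, comparison with a Binomial$(n,1/(1+x))$ variable and Chebyshev's inequality show that $j$ advances with probability at most $4x/(n(x-1)^2)$. So the item $k$ that advances satisfies
\[
\E\frac{\psi_i}{\psi_k}\le1+\min\Big\{x-1,\ \frac4n+\frac4{n(x-1)}\Big\}\le1+\frac6{\sqrt n}.
\]
In other words, $\E[1/\psi_k]\le(1+6/\sqrt n)\min\{1/\psi_i,1/\psi_j\}$. This also holds when $x=1$.

Let $w(i)$ be the champion of the group containing $i$. Applying the last bound along the path from the leaf of $i$ to the root of its bracket gives, for every item $i$,
\[
\E\big[\psi_i/\psi_{w(i)}\mid\text{groups}\big]\le P:=\prod_{\ell\ge1}(1+6\ell^{-3/2})<\infty.
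\]

\emph{All groups.} For $i\in S^*$, let $c_i$ be the number of items of $S^*$ in the group of $i$. Two given items share a group with probability at most $(\lceil K/h\rceil-1)/(K-1)\le1/h$. So $\E c_i\le1+(m-1)/h\le3$. The sum of $\psi$ over the $h$ champions is at most $V(S^0)$, and hence $V(S^0)\ge\sum_{i\in S^*}\psi_{w(i)}/c_i$. Also $\Psi:=\sum_{i\in S^*}\psi_i\ge V^*$, because $m\ge2h$. By convexity of $y\mapsto1/y$,
\[
\frac{V^*}{V(S^0)}\le\Big(\sum_{i\in S^*}\frac{\psi_i}\Psi\cdot\frac{\psi_{w(i)}}{c_i\psi_i}\Big)^{-1}\le\sum_{i\in S^*}\frac{\psi_i}\Psi\cdot\frac{c_i\psi_i}{\psi_{w(i)}}.
\]
The right side has expectation at most $3P$, so we may take $C_1=3P$.\qed

\subsection{Proof of Lemma~\ref{lem:stage}}

Condition on $S=S^{j-1}$. Let $A^+$ maximize $V$ among the sets of size $m$ that contain $A$. The set $A\cup\{0\}$ contains the winner, so $V(A)>0$ almost surely.

\emph{Learning error.} The copy of Algorithm~\ref{alg:main} faces a PL instance with scores $\theta_i/V(A)$ and NC score $1$. In that instance, a set $B$ has revenue $1-V(A)/V(A\cup B)$. Theorem~\ref{thm:main} gives
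\[
\E\Big[\frac{V(A)}{V(S^j)}-\frac{V(A)}{V(A^+)}\,\Big|\,A\Big]\le1200\sqrt{K/n_j},
\]
which is trivially true when $A=S$. Multiplying by $V^*/V(A)$,
\begin{equation}\label{eq:stage}
\E[d(S^j)\mid A]\le d(A^+)+1200\sqrt{K/n_j}\;\frac{V^*}{V(A)}.
\end{equation}
Given the coloring, a color class of total score $y$ contains the winner with probability $y/V(S)$, and in that case $V(A)\ge y$. There are two classes, so
\begin{equation}\label{eq:pivot}
\E[V^*/V(A)]\le2V^*/V(S)=2(1+d(S)).
\end{equation}

\emph{Contraction.} Let $D=V^*-V(S)$ and $\Delta=V(A^+)-V(S)\in[0,D]$. Choose a bijection $\sigma:S\to S^*$ that fixes each element of $S\cap S^*$. The numbers $D_i=\theta_{\sigma(i)}-\theta_i$ are nonnegative and sum to $D$. Let $k$ be an item of largest score in $S$. We bound $\E\Delta$ in two ways.

First, replacing each $i\in S\setminus A$ by $\sigma(i)$ gives a set of size $m$ that contains $A$. So $\Delta\ge\sum_{i\in S\setminus A}D_i$. The winner is independent of the coloring, so for $i\ne k$ we have $\P(i\notin A)=\frac12(1-\theta_i/V(S))\ge\frac14$. Hence $\E\Delta\ge(D-D_k)/4$.

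Second, $m\ge2$ implies that some item of $S$ is not the winner, so $\P(A\ne S)\ge1/2$. If $A\ne S$ and $D_k>0$, then $\sigma(k)\notin S$, and replacing any one item of $S\setminus A$ by $\sigma(k)$ gains at least $D_k$. Hence $\E\Delta\ge D_k/2$.

Averaging the two bounds with weights $2/3$ and $1/3$ gives $\E\Delta\ge D/6$. Since $d(A^+)=(D-\Delta)/V(A^+)\le(D-\Delta)/V(S)$, we conclude that $\E\,d(A^+)\le\frac56d(S)$. Together with \eqref{eq:stage} and \eqref{eq:pivot}, this proves the lemma.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We follow the averaging scheme of \cite{CW}. Fix $\eta\in(0,1]$. For $G\subseteq[K]$, let $\P_G$ be the law of the interaction when items in $G$ have score $\tmax$ and all other items have score $\tmax/(1+\eta)$. Draw a uniform set $B$ of size $m-1$ and a uniform item $J\notin B$, and use the instance $G=B\cup\{J\}$.

The regret of round $t$ is at least $\frac12\tmax\eta\,|G\setminus S_t|/m$. Given $G$, the item $J$ is uniform on $G$ and independent of the interaction. So the regret, averaged over $G$, is at least
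\begin{equation}\label{eq:lb}
\frac{\tmax\,\eta}2\sum_{t=1}^T\P(J\notin S_t).
\end{equation}

Fix $B$ and $j\notin B$. Let $\pi_{j,t}$ be the probability under $\P_B$ that $j$ wins round $t$, given $S_t$. Multiplying the score of $j$ by $1+\eta$ changes the law of the winner. The $\chi^2$-divergence of the old law from the new one is
\[
(1+\eta\pi_{j,t})\Big(1-\frac{\eta\pi_{j,t}}{1+\eta}\Big)-1=\frac{\eta^2\pi_{j,t}(1-\pi_{j,t})}{1+\eta}.
\]
We have $\sum_{j\notin B}\pi_{j,t}(1-\pi_{j,t})\le\kappa$ with $\kappa=1$. In case (ii) the same holds with $\kappa=2/\tmax$, because at most one item is displayed and it loses with probability at most $2/\tmax$. The chain rule and $\mathrm{KL}\le\chi^2$ give
\[
\sum_{j\notin B}\mathrm{KL}\big(\P_B\,\|\,\P_{B\cup\{j\}}\big)\le\eta^2\kappa T.
\]
Let $K'=K-m+1\ge3K/4$. By the inequalities of Pinsker and Jensen, for every $t\le T$,
\[
\P(J\in S_t\mid B)=\frac1{K'}\sum_{j\notin B}\P_{B\cup\{j\}}(j\in S_t)\le\frac m{K'}+\sqrt{\frac{\eta^2\kappa T}{2K'}}\le\frac13+\sqrt{\frac{2\eta^2\kappa T}{3K}}.
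\]
Take $\eta=\sqrt{K/(6\kappa T)}$, which is at most $1$ in both cases. The right side is then $2/3$, so \eqref{eq:lb} is at least $\tmax\sqrt{KT/\kappa}/(6\sqrt6)$. Substituting the two values of $\kappa$ gives (i) and (ii).\qed

\end{document}
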